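# On Rigidity of Ritz Values Generated by Different Krylov Subspaces and by Other Trial Subspaces with Low Rank Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ritz values computed by the Lanczos method depend on the starting vector. We show that in exact arithmetic this dependence is weak, whether or not the Ritz values have converged.

The main result holds for every real symmetric matrix and every number of steps up to the number of distinct eigenvalues. For a Gaussian starting vector, the expected *sum* of the absolute deviations of all the Ritz values from their medians is at most nine times the spread of the spectrum. Up to the numerical constant, this cannot be improved. There is also a local version. For two independent Gaussian starts, the expected difference in the number of Ritz values in an interval with any given center is bounded in absolute value by a universal constant, after averaging the radius over any range $[\eta,2\eta]$.

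We also prove two deterministic bounds on the sum of the changes in the Ritz values, in which the ranks of the residuals replace the dimension of the trial subspaces. The first is logarithmic in the componentwise distortion of the starting vector in the eigenbasis. The second applies to any two subspaces of equal dimension with largest angle $\theta<\pi/2$, and grows only as $\log(1/\cos\theta)$.

*Key words:* Symmetric eigenvalue problem, Ritz values, Lanczos method, Krylov subspace, random starting vector, rigidity, angles between subspaces, displacement rank

*2020 MSC:* 65F15, 15A42, 60E15

## 1 Introduction

Let $A\in\mathbf R^{n\times n}$ be symmetric, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ and spread $\operatorname{spr}(A)=\lambda_{\max}-\lambda_{\min}$. Let the columns of $Q$ form an orthonormal basis of an $m$-dimensional trial subspace $\mathcal X$. The Ritz values $\alpha_1\le\dots\le\alpha_m$ of $A$ on $\mathcal X$ are the eigenvalues of $T=Q^TAQ$. The residual is $R=AQ-QT$, and we call
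$$r_A(\mathcal X)=\operatorname{rank}R=\dim(\mathcal X+A\mathcal X)-\dim\mathcal X$$
the *residual rank*. It is zero for an invariant subspace, at most one for a Krylov subspace
$$\mathcal K_m(A,x)=\operatorname{span}\{x,Ax,\dots,A^{m-1}x\},$$
and at most the block size for a block Krylov subspace.

For a second $m$-dimensional subspace $\mathcal Y$, we denote the Ritz values by $\beta_1\le\dots\le\beta_m$, the principal angles between $\mathcal X$ and $\mathcal Y$ by $\theta_j$, and the largest angle by $\theta$. We write $(x,y)=x^Ty$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the trace norm.

Knyazev and Argentati [6] prove, without assuming that either subspace is nearly invariant, that
$$\max_j|\alpha_j-\beta_j|\le\operatorname{spr}(A)\sin\theta. \tag{1}$$
For the total change they conjecture in [6], and prove in [7], that
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le\operatorname{spr}(A)\sum_{j=1}^m\sin\theta_j. \tag{2}$$
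Related bounds with a vector-valued spread are given in [11]. These estimates say little about two runs of the Lanczos method. Krylov subspaces with independent starting vectors can be nearly orthogonal, and then the right side of (2) is about $m\operatorname{spr}(A)$.

Garza-Vargas and Kulkarni [4] ask how much the output of the randomly started Lanczos method varies. They prove concentration for $m\le c\log n$ steps under an equidistribution condition on the spectrum. Chen and Trogdon [3] prove nearly deterministic behavior for matrices with regular spectral distributions. Kuijlaars [9] finds the limiting distribution of the Ritz values for $m$ proportional to $n$, under hypotheses on the limiting spectrum, the separation of the eigenvalues, and the starting vectors.

Our main result requires only that $A$ have at least $m$ distinct eigenvalues. If $x$ is a standard Gaussian vector, $\mathcal X=\mathcal K_m(A,x)$, and $\mu_j$ is a median of $\alpha_j$, then
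$$\mathbf E\sum_{j=1}^m|\alpha_j-\mu_j|\le 9\operatorname{spr}(A), \tag{3}$$
and the sum has an exponential tail. For a single Rayleigh quotient of a $2\times2$ matrix, the left side already equals $\operatorname{spr}(A)/\pi$. Thus all $m$ Ritz values together fluctuate, up to a constant, no more than one Rayleigh quotient can. We also prove local forms of (3), which compare the numbers of Ritz values in short intervals and show that two independent runs approximately interlace. In the range covered by [4], the bounds given there are stronger than (3). The point of (3) is that it holds for every spectrum and at every step.

Estimate (3) rests on a deterministic inequality. If the ratios of the norms of the components of $y$ and $x$ in the eigenspaces of $A$ vary by at most a factor $\kappa$, then the Ritz values on $\mathcal K_m(A,x)$ and $\mathcal K_m(A,y)$ satisfy
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le\tfrac12\operatorname{spr}(A)\log\kappa. \tag{4}$$
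In contrast to [6, Theorem 9], no condition number of a basis appears.

Our second deterministic inequality is a counterpart of (1) for the sum. For arbitrary $m$-dimensional subspaces with $\theta<\pi/2$, and with $r=r_A(\mathcal X)+r_A(\mathcal Y)$,
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le\frac r2\operatorname{spr}(A)\left(\min\{\tan\theta,\pi\}+\log\frac1{\cos\theta}\right). \tag{5}$$
The closest earlier result is the mixed type bound conjectured by Zhu and Knyazev [17] and proved by Massey, Stojanoff and Zárate [10]. It implies
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le\frac r2\operatorname{spr}(A)\tan\theta. \tag{6}$$
The two bounds agree to first order for small angles. For large angles, (5) replaces the growth $1/\cos\theta$ by its logarithm, which is the correct order.

All our results concern exact Ritz values of one fixed matrix. We do not treat the Lanczos process in floating point arithmetic or perturbations of the eigenvalues, to which Ritz values can be very sensitive [13]. The deterministic bounds cover block methods, but the probabilistic ones are proved only for a single starting vector.

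Section 2 contains the proof of (4), and Section 3 that of (5). Local estimates are derived in Section 4. In Section 5 we prove (3) and its local forms.

## 2 Bounds on Changes Caused by the Starting Vector

We begin with two elementary facts. First, $R=(I-QQ^T)(A-cI)Q$ for every real $c$. Taking for $c$ the midpoint of $[\lambda_{\min},\lambda_{\max}]$, as in [6], gives
$$\|R\|\le\tfrac12\operatorname{spr}(A),\qquad \|R\|_*\le\tfrac12\,r_A(\mathcal X)\operatorname{spr}(A). \tag{7}$$

Second, any real numbers $a_1,\dots,a_m$ and $b_1,\dots,b_m$ satisfy
$$\sum_{j=1}^m|a_j-b_j|\ge\int_{\mathbf R}\big|\#\{j:a_j>u\}-\#\{j:b_j>u\}\big|\,du, \tag{8}$$
with equality if both lists are in increasing order. Indeed, the left side is the integral of the size of the symmetric difference of the two index sets, and these sets are nested for ordered lists. In particular, ordering both lists does not increase the left side.

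The next lemma bounds the motion of the Ritz values along a curve of subspaces. Such curves are used in [11]. For Krylov subspaces, the derivative below is A. Markov's formula for the zeros of orthogonal polynomials with a varying weight [16, Section 6.12].

**Lemma 1** *Let $H$ be symmetric and $\mathcal X_t=e^{tH}\mathcal X$. Denote the orthogonal projector, the residual, and the ordered Ritz values for $\mathcal X_t$ by $P_t$, $R_t$, and $\alpha_j(t)$. Then, for $t_0<t_1$,*
$$\sum_{j=1}^m|\alpha_j(t_1)-\alpha_j(t_0)|\le2\int_{t_0}^{t_1}\|R_t\|_*\,\|(I-P_t)HP_t\|\,dt.$$

**PROOF.** The columns of $e^{tH}Q(Q^Te^{2tH}Q)^{-1/2}$ form an orthonormal basis of $\mathcal X_t$ that is analytic in $t$. By Rellich's theorem [5, Section II.6], there is therefore an analytic orthonormal basis of Ritz vectors $Y=[y_1,\dots,y_m]$. Its Ritz values $a_j=(y_j,Ay_j)$ need not be ordered.

Put $r_j=Ay_j-a_jy_j$, so that $R_t=[r_1,\dots,r_m]$ and $r_j\perp\mathcal X_t$. Since $y_j(t)=e^{tH}v_j(t)$ with $v_j(t)\in\mathcal X$, we have $\dot y_j-Hy_j\in\mathcal X_t$. Together with $(y_j,\dot y_j)=0$, this gives
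$$\dot a_j=2(Ay_j,\dot y_j)=2(r_j,\dot y_j)=2(r_j,Hy_j).$$
Thus the $\dot a_j$ are the diagonal entries of $2R_t^T(I-P_t)HP_tY$. The sum of the absolute values of the diagonal entries of a matrix is at most its trace norm, so
$$\sum_j|\dot a_j|\le2\|R_t\|_*\|(I-P_t)HP_t\|.$$
We integrate and then order the Ritz values, using (8). □

The lemma is useful when the residual rank stays small along the whole curve. This happens if $H$ commutes with $A$.

**Theorem 2** *Let $D$ be an invertible matrix commuting with $A$, and let $\mathcal Y=D\mathcal X$. Then*
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le\tfrac12\,r_A(\mathcal X)\operatorname{spr}(A)\log\operatorname{cond}(D),$$
*where $\operatorname{cond}(D)=\|D\|\|D^{-1}\|$.*

**PROOF.** Write the polar decomposition as $D=Ue^H$, with $U$ orthogonal and $H$ symmetric. Since $D^T$ also commutes with $A$, so do $H$ and $U$. Hence $\mathcal Y$ and $e^H\mathcal X$ have the same Ritz values.

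For $\mathcal X_t=e^{tH}\mathcal X$ we have $\mathcal X_t+A\mathcal X_t=e^{tH}(\mathcal X+A\mathcal X)$, so $r_A(\mathcal X_t)=r_A(\mathcal X)$. Applying (7) to $A$ and to $H$ gives
$$\|R_t\|_*\le\tfrac12r_A(\mathcal X)\operatorname{spr}(A),\qquad\|(I-P_t)HP_t\|\le\tfrac12\operatorname{spr}(H)=\tfrac12\log\operatorname{cond}(D).$$
The result follows from Lemma 1 on $[0,1]$. □

Let $\Pi_\lambda$ denote the orthogonal projector onto the eigenspace of $A$ for the eigenvalue $\lambda$.

**Corollary 3** *Let $\mathcal X=\mathcal K_m(A,x)$ have dimension $m$, and let $\mathcal Y=\mathcal K_m(A,y)$. Suppose that, for some $a>0$ and every eigenvalue $\lambda$,*
$$a\|\Pi_\lambda x\|\le\|\Pi_\lambda y\|\le\kappa a\|\Pi_\lambda x\|.$$
*Then (4) holds.*

**PROOF.** On each eigenspace, choose an orthogonal map multiplied by a number in $[a,\kappa a]$ that takes $\Pi_\lambda x$ to $\Pi_\lambda y$. The direct sum $D$ of these maps commutes with $A$ and satisfies $\operatorname{cond}(D)\le\kappa$ and $D\mathcal X=\mathcal Y$. Apply Theorem 2. □

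Both the constant and the logarithmic growth in (4) are needed.

**Theorem 4** *The factor $1/2$ in (4) cannot be reduced. Moreover, for every $\kappa>1$ there are $A$, $m$, $x$, and a positive definite $D$ commuting with $A$, with $\operatorname{cond}(D)=\kappa$, such that the Ritz values on $\mathcal K_m(A,x)$ and $\mathcal K_m(A,Dx)$ satisfy*
$$\sum_{j=1}^m|\alpha_j-\beta_j|\ge\tfrac19\operatorname{spr}(A)\log\kappa>0.$$

**PROOF.** Let $N=2m-1$ and $A=\operatorname{diag}(0,1,\dots,N)$. For $0<p<1$, let $x^{(p)}$ have the components
$$x^{(p)}_i=\left(\binom Nip^i(1-p)^{N-i}\right)^{1/2},\qquad i=0,\dots,N.$$
The Lanczos polynomials for $x^{(p)}$ are the Krawtchouk polynomials. The diagonal entries of the Lanczos tridiagonal matrix are therefore $p(N-k)+(1-p)k$ for $k=0,\dots,m-1$; see [8, Section 9.11].

Choose $p$ with $p/(1-p)=\kappa^{1/N}$, and put $x=x^{(1-p)}$. Then $x^{(p)}=Dx$, where $D=\operatorname{diag}(\kappa^{i/N-1/2})$ has condition number $\kappa$. Comparing traces gives
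$$\sum_{j=1}^m|\alpha_j-\beta_j|\ge(2p-1)\sum_{k=0}^{m-1}(N-2k)=m^2\tanh\frac{\log\kappa}{2N}.$$
Divide the right side by $\operatorname{spr}(A)\log\kappa=N\log\kappa$. For $m=1$, the quotient tends to $1/2$ as $\kappa\to1$. For fixed $\kappa$, it tends to $1/8$ as $m\to\infty$. □

## 3 Total Change in Terms of the Largest Angle

Two arbitrary subspaces need not be related by a matrix commuting with $A$. We therefore construct the curve in an auxiliary space of dimension $2m$.

**Lemma 5** *Let $T_1$ and $T_2$ be symmetric $m\times m$ matrices whose ordered eigenvalues $a_j$ and $b_j$ all lie in an interval of length $L$. Let the singular values of $C\in\mathbf R^{m\times m}$ lie in $[c,1]$ with $c>0$, and let $E=T_1C-CT_2$ have rank at most $r$. Then*
$$\sum_{j=1}^m|a_j-b_j|\le\min\left\{\frac{\|E\|_*}c,\frac{\pi rL}2\right\}+\frac{rL}2\log\frac1c.$$

**PROOF.** Put $\hat A=\operatorname{diag}(T_1,T_2)$ and $H=\operatorname{diag}(0,I)$. For $s=e^t$, let $\mathcal Z_s$ be the column space of $\begin{pmatrix}C\\ sI\end{pmatrix}$, so that $\mathcal Z_s=e^{tH}\mathcal Z_1$. The subspace $\mathcal Z_s$ tends to $\mathbf R^m\oplus0$ as $s\to0$ and to $0\oplus\mathbf R^m$ as $s\to\infty$. The Ritz values of $\hat A$ on $\mathcal Z_s$ tend to the $a_j$ and to the $b_j$, respectively.

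Orthonormal bases of $\mathcal Z_s$ and its orthogonal complement are
$$W=\begin{pmatrix}C\\ sI\end{pmatrix}(C^TC+s^2I)^{-1/2},\qquad W_\perp=\begin{pmatrix}sI\\-C^T\end{pmatrix}(CC^T+s^2I)^{-1/2}.$$
Multiplying out, we find
$$\begin{aligned}W_\perp^T\hat AW&=s\,(CC^T+s^2I)^{-1/2}\,E\,(C^TC+s^2I)^{-1/2},\\ W_\perp^THW&=-s\,(CC^T+s^2I)^{-1/2}\,C\,(C^TC+s^2I)^{-1/2}.\end{aligned}$$
By the first formula, the residual $R(s)=W_\perp W_\perp^T\hat AW$ has rank at most $r$. The same formula and (7) give
$$\|R(s)\|_*\le\min\left\{\frac{s\|E\|_*}{s^2+c^2},\frac{rL}2\right\}. \tag{9}$$
The singular values of $W_\perp^THW$ are $s\gamma/(s^2+\gamma^2)$, where $\gamma$ runs through the singular values of $C$. Hence $\|W_\perp^THW\|\le v(s)$, where
$$v(s)=\begin{cases}sc/(s^2+c^2),&0<s\le c,\\ 1/2,&c\le s\le1,\\ s/(s^2+1),&s\ge1.\end{cases}$$
Lemma 1 now yields
$$\sum_j|a_j-b_j|\le2\int_0^\infty\|R(s)\|_*\,v(s)\,\frac{ds}s.$$

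By the second bound in (9), the range $c\le s\le1$ contributes at most $\frac{rL}2\log\frac1c$. By the same bound, the two outer ranges contribute at most
$$rL\left(\int_0^c\frac{c\,ds}{s^2+c^2}+\int_1^\infty\frac{ds}{s^2+1}\right)=\frac{\pi rL}2.$$
By the first bound in (9), their contribution is also at most
$$2\|E\|_*\left(\int_0^c\frac{sc\,ds}{(s^2+c^2)^2}+\int_1^\infty\frac{s\,ds}{(s^2+c^2)^2}\right)=\|E\|_*\left(\frac1{2c}+\frac1{1+c^2}\right)\le\frac{\|E\|_*}c.\qquad\square$$

**Theorem 6** *Let $\mathcal X$ and $\mathcal Y$ be $m$-dimensional subspaces with $\theta<\pi/2$, and let $r=r_A(\mathcal X)+r_A(\mathcal Y)$. Then (5) holds:*
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le\frac r2\operatorname{spr}(A)\left(\min\{\tan\theta,\pi\}+\log\frac1{\cos\theta}\right).$$

**PROOF.** The singular values of $C=Q_{\mathcal X}^TQ_{\mathcal Y}$ lie in $[\cos\theta,1]$. Computing $Q_{\mathcal X}^TAQ_{\mathcal Y}$ from each of the two residual equations gives
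$$E=T_{\mathcal X}C-CT_{\mathcal Y}=Q_{\mathcal X}^TR_{\mathcal Y}-R_{\mathcal X}^TQ_{\mathcal Y}. \tag{10}$$
Thus $\operatorname{rank}E\le r$. The columns of $R_{\mathcal Y}$ are orthogonal to $\mathcal Y$, so $\|Q_{\mathcal X}^TR_{\mathcal Y}\|_*\le\|R_{\mathcal Y}\|_*\sin\theta$, and likewise for the other term. By (7),
$$\|E\|_*\le\frac r2\operatorname{spr}(A)\sin\theta.$$
Apply Lemma 5 with $L=\operatorname{spr}(A)$ and $c=\cos\theta$. □

**Remark 7** *Estimate (5) is asymptotically exact as $\theta\to0$ for the pairs of vectors that give equality in (1) in [6, Theorem 2]. Its growth for large angles is also of the right order. In Theorem 4 we have $(v,Dv)\ge\|v\|\|Dv\|/\kappa$ for all $v$, so $\cos\theta\ge1/\kappa$. Hence, for every $c\in(0,1)$, there are Krylov subspaces with $\cos\theta\ge c$ whose Ritz values differ in total by at least $\frac19\operatorname{spr}(A)\log(1/c)$.*

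Because of the logarithm, even an invariant subspace that is almost orthogonal to a Krylov subspace gives information about its Ritz values. We illustrate this with a finite-dimensional companion of the potential-theoretic description in [9].

**Corollary 8** *Let $A$ have at least $m$ distinct eigenvalues, and let $\phi_1<\dots<\phi_m$ be eigenvalues that maximize $\prod_{i<j}(\phi_j-\phi_i)$. Let $\|x\|=1$ and $\xi=\min_j\|\Pi_{\phi_j}x\|>0$. Then the Ritz values on $\mathcal K_m(A,x)$ satisfy*
$$\sum_{j=1}^m|\alpha_j-\phi_j|\le\tfrac12\operatorname{spr}(A)\left(\pi+\log\frac{\sqrt m}\xi\right).$$

**PROOF.** The span $\mathcal Y$ of the vectors $\Pi_{\phi_j}x$ is invariant and has Ritz values $\phi_j$. By maximality, the Lagrange basis polynomials for the nodes $\phi_j$ have absolute value at most one on the spectrum. So, for every polynomial $p$ of degree less than $m$,
$$\|p(A)x\|\le\sum_j|p(\phi_j)|\le\sqrt m\Big(\sum_jp(\phi_j)^2\Big)^{1/2}\le\frac{\sqrt m}\xi\,\|Q_{\mathcal Y}^T\,p(A)x\|.$$
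Thus $\cos\theta\ge\xi/\sqrt m$, and Theorem 6 applies with $r\le1$. □

## 4 Local Proximity of Ritz Values

The preceding bounds measure distances on the scale of the whole spectrum. To reach smaller scales, we use the fact that a rational function multiplies displacement rank by at most its degree. This fact also underlies the singular value bounds of Beckermann and Townsend [1].

By a *test function of degree $d$* we mean $f=p/q$, where $p$ and $q$ are real polynomials of degree at most $d$, $q$ has no real zeros, and $0\le f\le1$ on $\mathbf R$.

**Lemma 9** *Let $T_1$ and $T_2$ be symmetric, possibly of different sizes, and let $E=T_1C-CT_2$. If $f$ is a test function of degree $d$, then*
$$\operatorname{rank}\big(f(T_1)C-Cf(T_2)\big)\le d\operatorname{rank}E.$$

**PROOF.** There are polynomials $b_k$ such that
$$p(s)q(t)-q(s)p(t)=(s-t)\sum_{k=0}^{d-1}s^kb_k(t).$$
Substitute left multiplication by $T_1$ for $s$ and right multiplication by $T_2$ for $t$, and apply both sides to $C$. This gives
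$$q(T_1)\big(f(T_1)C-Cf(T_2)\big)q(T_2)=\sum_{k=0}^{d-1}T_1^kE\,b_k(T_2).$$
The matrices $q(T_1)$ and $q(T_2)$ are invertible. □

For a test function $f$, put
$$\Delta_f=\int_0^1\big|\#\{j:f(\alpha_j)>u\}-\#\{j:f(\beta_j)>u\}\big|\,du.$$
By (8), this is the total change in the ordered eigenvalues from $f(T_{\mathcal X})$ to $f(T_{\mathcal Y})$. Let $N_{\mathcal X}(t,\rho)$ be the number of Ritz values on $\mathcal X$ in the interval $(t-\rho,t+\rho)$. We define the *local discrepancy* at center $t$ and scale $\eta>0$ by
$$\operatorname{disc}(t,\eta)=\frac1\eta\int_\eta^{2\eta}|N_{\mathcal X}(t,\rho)-N_{\mathcal Y}(t,\rho)|\,d\rho.$$

The next lemma provides the two test functions that we need. The second is a variant of Newman's construction [12].

**Lemma 10** *The following test functions can be chosen independently of $\mathcal X$ and $\mathcal Y$.*

*(a) For every $t\in\mathbf R$ and $\eta>0$, there is a test function $f$ of degree $2$ with $\operatorname{disc}(t,\eta)\le4\Delta_f$.*

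*(b) For every closed interval $J\subset[\lambda_{\min},\lambda_{\max}]$ of length $\delta>0$, there is a test function $f$, of some degree $d$, with the following property. If $J\subset[\beta_{j+k},\alpha_j]$ or $J\subset[\alpha_{j+k},\beta_j]$ for some $j$ and some $k\ge0$, then*
$$k+1\le2\left(3+\log\frac{\operatorname{spr}(A)}\delta\right)\frac{\Delta_f}d.$$

**PROOF.** (a) Take $f(s)=4\eta^2/((s-t)^2+4\eta^2)$. For $u=4\eta^2/(\rho^2+4\eta^2)$, the set $\{f>u\}$ is $(t-\rho,t+\rho)$. On $\eta\le\rho\le2\eta$ we have
$$\left|\frac{du}{d\rho}\right|=\frac{8\eta^2\rho}{(\rho^2+4\eta^2)^2}\ge\frac1{4\eta},$$
and the claim follows by a change of variables.

(b) Write $J=[t-\eta,t+\eta]$, so that $\delta=2\eta$. Let $K=\lceil\log_4(\operatorname{spr}(A)/\delta)\rceil$ and $a_i=4^i\eta$, so that $2a_K\ge\operatorname{spr}(A)$. Define
$$p(s)=\prod_{i=0}^K(a_i+s),\qquad f(t+s)=\frac{p(s)^2}{p(s)^2+p(-s)^2}.$$
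This is a test function of degree
$$d=2(K+1)\le\tfrac85\big(3+\log(\operatorname{spr}(A)/\delta)\big),$$
and $f(t-s)=1-f(t+s)$.

Consider the product $p(-s)/p(s)=\prod_i(a_i-s)/(a_i+s)$. On $(-\eta,\eta)$ it decreases from $\infty$ to $0$, so $f$ increases from $0$ to $1$ on $J$. For $\eta\le s\le2a_K$, every factor has absolute value at most one. Some ratio $s/a_i$ lies in $[1/2,2]$, and the corresponding factor has absolute value at most $1/3$. Hence $f(t+s)\ge9/10$ and $f(t-s)\le1/10$ for such $s$.

It follows that, for $1/10<u<9/10$, the part of $[\lambda_{\min},\lambda_{\max}]$ on which $f>u$ is an interval $(s_u,\lambda_{\max}]$ with $s_u$ interior to $J$. If $J\subset[\beta_{j+k},\alpha_j]$, this interval contains at least $m-j+1$ of the $\alpha$'s and at most $m-j-k$ of the $\beta$'s. Therefore $\Delta_f\ge\frac45(k+1)$, and the bound on $d$ gives the claim. The other case is symmetric. □

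**Theorem 11** *Under the assumptions of Theorem 6, let $r\ge1$ and $\Gamma=r\big(\pi+\log(1/\cos\theta)\big)$. Then*
$$\operatorname{disc}(t,\eta)\le4\Gamma\qquad\text{for all }t\in\mathbf R,\ \eta>0, \tag{11}$$
*and, for $1\le j\le j+k\le m$,*
$$\max\{\alpha_j-\beta_{j+k},\ \beta_j-\alpha_{j+k}\}\le\operatorname{spr}(A)\exp\left(3-\frac{k+1}\Gamma\right). \tag{12}$$

**PROOF.** Let $f$ be a test function of degree $d$. By (10) and Lemma 9, the matrix $f(T_{\mathcal X})C-Cf(T_{\mathcal Y})$ has rank at most $dr$. Lemma 5 with $L=1$ gives $\Delta_f\le d\Gamma/2$, so (11) follows from Lemma 10(a).

If the left side of (12) is a positive number $\delta$, apply Lemma 10(b) to the interval between the two Ritz values concerned. This gives $k+1\le\Gamma\big(3+\log(\operatorname{spr}(A)/\delta)\big)$, which is (12). □

Estimate (11) involves neither the scale $\eta$ nor the spread. Estimate (12) says that the two sets of Ritz values interlace with an index shift $k$, up to an error exponentially small in $k$.

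## 5 Random Starting Vectors

For two Gaussian starting vectors and a simple spectrum, the number $\kappa$ in (4) is typically a power of $n$, so a direct use of (4) loses a factor $\log n$. To remove this factor, we regard the Ritz values as a function of the logarithms of the moduli of the components of the starting vector. We use two published inequalities.

The first is the isoperimetric inequality of Bobkov and Houdré [2], in its functional form. Let $h\in\mathbf R^n$ have independent components with a common positive continuous density $\varphi$ and distribution function $\Phi$, where $\varphi\ge c_0\min\{\Phi,1-\Phi\}$ for some $c_0>0$. Then every Lipschitz function $\psi$ on $\mathbf R^n$ and every median $\mu$ of $\psi(h)$ satisfy
$$\mathbf E|\psi(h)-\mu|\le\frac{2\sqrt6}{c_0}\,\mathbf E\|\nabla\psi(h)\|. \tag{13}$$

The second is Khintchine's inequality with Szarek's constant [15]. If $\sigma$ is uniformly distributed on $\{-1,1\}^n$, then
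$$\|a\|\le\sqrt2\;\mathbf E|(a,\sigma)|,\qquad a\in\mathbf R^n. \tag{14}$$

The use of derivatives in random directions to study vector-valued functions goes back to Maurey and Pisier [14].

**Lemma 12** *Let $F:\mathbf R^n\to\mathbf R^m$ satisfy*
$$\sum_j|F_j(h)-F_j(h')|\le L\max_i|h_i-h_i'|\qquad\text{for all }h,h'.$$
*Let $h_i=\log|x_i|$, where $x$ is a standard Gaussian vector, let $\mu_j$ be a median of $F_j(h)$, and put $S=\sum_j|F_j(h)-\mu_j|$. Then*
$$\mathbf ES\le9L,\qquad\mathbf P\{S>(18+6\tau)L\}\le\tfrac12e^{-\tau}\quad(\tau\ge0).$$

**PROOF.** We may assume $L>0$. The density of $h_i$ is $\varphi(s)=\sqrt{2/\pi}\exp(s-e^{2s}/2)$. It is log-concave, so $\varphi/\Phi$ decreases and $\varphi/(1-\Phi)$ increases. We can therefore take for $c_0$ twice the value of $\varphi$ at the median. With $z=0.6744\ldots$ denoting the median of $|x_i|$, this gives
$$c_0=2\sqrt{2/\pi}\,ze^{-z^2/2}>0.85.$$
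Hence the constant in (13) is less than $6$.

The map $F$ is differentiable almost everywhere. At a point of differentiability, the hypothesis gives $\sum_j|(\nabla F_j,\sigma)|\le L$ for every $\sigma\in\{-1,1\}^n$. Averaging over $\sigma$ and using (14), we obtain
$$\sum_j\|\nabla F_j\|\le\sqrt2L.$$
Applying (13) to each $F_j$ and summing gives $\mathbf ES\le6\sqrt2L\le9L$.

By Markov's inequality, $\mathbf P\{S>18L\}\le1/2$. For $u\ge18L$ and $\delta>0$, the function $\psi=\min\{\max\{S-u,0\},\delta\}$ thus has median zero. Its gradient has norm at most $L$ and vanishes almost everywhere outside $\{u<S<u+\delta\}$. By (13),
$$\delta\,\mathbf P\{S>u+\delta\}\le6L\big(\mathbf P\{S>u\}-\mathbf P\{S>u+\delta\}\big),$$
that is,
$$\mathbf P\{S>u+\delta\}\le\Big(1+\frac\delta{6L}\Big)^{-1}\mathbf P\{S>u\}.$$
For $\tau>0$, we start at $u=18L$, iterate $M$ times with $\delta=6L\tau/M$, and let $M\to\infty$. □

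We can now prove the main result.

**Theorem 13** *Let $A$ have at least $m$ distinct eigenvalues, and let $x$ be a standard Gaussian vector. Let $\alpha_1\le\dots\le\alpha_m$ be the Ritz values on $\mathcal K_m(A,x)$, and let $\mu_j$ be a median of $\alpha_j$. Then*
$$\mathbf E\sum_{j=1}^m|\alpha_j-\mu_j|\le9\operatorname{spr}(A)$$
*and, for every $\tau\ge0$,*
$$\mathbf P\Big\{\sum_{j=1}^m|\alpha_j-\mu_j|>(18+6\tau)\operatorname{spr}(A)\Big\}\le\tfrac12e^{-\tau}.$$

**PROOF.** By the orthogonal invariance of the Gaussian distribution, we may assume that $A$ is diagonal. Let $\mathbf 1$ be the vector of ones, and put $\mathcal Z=\mathcal K_m(A,\mathbf 1)$. This subspace has dimension $m$.

For $h\in\mathbf R^n$, let $F(h)$ be the ordered list of Ritz values of $A$ on the Krylov subspace $e^{\operatorname{diag}(h)}\mathcal Z$. The subspaces for $h$ and $h'$ are related by $D=e^{\operatorname{diag}(h'-h)}$, which commutes with $A$ and satisfies
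$$\log\operatorname{cond}(D)\le2\max_i|h_i-h_i'|.$$
By Theorem 2, $F$ satisfies the hypothesis of Lemma 12 with $L=\operatorname{spr}(A)$.

Almost surely no component of $x$ vanishes. Then, with $h_i=\log|x_i|$,
$$\mathcal K_m(A,x)=\operatorname{diag}(\operatorname{sign}x_i)\,e^{\operatorname{diag}(h)}\mathcal Z.$$
The sign matrix is orthogonal and commutes with $A$, so $\alpha_j=F_j(h)$. Lemma 12 completes the proof. □

The Krylov subspace depends only on the direction of $x$, so the theorem also holds for a vector uniformly distributed on the unit sphere. The bound is of the right order however many steps are taken.

**Theorem 14** *For every $m\ge3$, the constant $9$ in Theorem 13 cannot be replaced by a number smaller than $1/\pi$, whatever deterministic numbers $\mu_j$ are used.*

**PROOF.** Let $n=m+1$. Let $A$ be diagonal with simple eigenvalues $\lambda_i$, consisting of $\pm1$, $\pm(1-\varepsilon)$, and $m-3$ fixed points placed symmetrically in $(-1/2,1/2)$. Let $\chi$ be its characteristic polynomial.

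We have $\sum_ip(\lambda_i)/\chi'(\lambda_i)=0$ whenever $\deg p\le n-2$. Hence the unit normal $w$ of the hyperplane $\mathcal K_m(A,x)$ has components proportional to $1/(x_i\chi'(\lambda_i))$. Since $\operatorname{tr}A=0$, we have $\sum_j\alpha_j=-(w,Aw)$. This variable has a symmetric distribution, so
$$\mathbf E\sum_j|\alpha_j-\mu_j|\ge\mathbf E\Big|(w,Aw)+\sum_j\mu_j\Big|\ge\mathbf E|(w,Aw)|.$$

As $\varepsilon\to0$, the values of $|\chi'|$ at the four outer eigenvalues tend to zero, and their ratios tend to one. The other values stay bounded away from zero. Thus $(w,Aw)$ tends to $(U-V)/(U+V)$, where $U$ and $V$ are independent and each is distributed as $x_1^{-2}+x_2^{-2}$.

The variable $x_1^{-2}$ has Laplace transform $e^{-\sqrt{2s}}$, so $U$ and $V$ are distributed as $4x_1^{-2}$. The limit is therefore distributed as $(x_1^2-x_2^2)/(x_1^2+x_2^2)$, the cosine of a uniformly distributed angle. By dominated convergence, $\mathbf E|(w,Aw)|\to2/\pi=\operatorname{spr}(A)/\pi$. □

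Finally, we show that the local estimates of Theorem 11 have probabilistic versions in which no angle appears.

**Theorem 15** *Let $A$ have at least $m$ distinct eigenvalues, let $x$ and $y$ be independent standard Gaussian vectors, and let $\mathcal X=\mathcal K_m(A,x)$ and $\mathcal Y=\mathcal K_m(A,y)$. Then*
$$\mathbf E\operatorname{disc}(t,\eta)\le160\qquad\text{for all }t\in\mathbf R,\ \eta>0. \tag{15}$$
*Moreover, let $0<\delta\le\operatorname{spr}(A)$ and $0<\varepsilon<1$, and let $k$ be an integer with*
$$k\ge400\left(1+\log\frac{\operatorname{spr}(A)}\delta\right)\left(1+\log\frac{\operatorname{spr}(A)}{\delta\varepsilon}\right).$$
*Then, with probability at least $1-\varepsilon$,*
$$\alpha_j\le\beta_{j+k}+\delta\quad\text{and}\quad\beta_j\le\alpha_{j+k}+\delta\qquad\text{for all }1\le j\le m-k. \tag{16}$$

**PROOF.** Again let $A$ be diagonal. Let $f$ be a test function of degree $d$ and $B=f(A)$, so that $B$ is diagonal and $\operatorname{spr}(B)\le1$.

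For any Krylov subspace of $A$, the matrix $AQ-QT$ has rank at most one. By Lemma 9, $BQ-Qf(T)$ has rank at most $d$. Multiplying it by $I-QQ^T$ and by $Q^T$, we obtain
$$r_B(\operatorname{range}Q)\le d,\qquad\operatorname{rank}\big(Q^TBQ-f(T)\big)\le d. \tag{17}$$

We repeat the proof of Theorem 13 with the same subspace $\mathcal Z$, now letting $F(h)$ list the Ritz values of $B$. By Theorem 2 for $B$ and the first inequality in (17), Lemma 12 applies with $L=d$. Let $S_x$ and $S_y$ be the total deviations of the Ritz values of $B$ on $\mathcal X$ and on $\mathcal Y$ from their common medians.

By the second inequality in (17), the numbers of eigenvalues of $Q^TBQ$ and of $f(T)$ above any level differ by at most $d$. Together with (8), this gives $\Delta_f\le2d+S_x+S_y$. Hence
$$\mathbf E\Delta_f\le20d,\qquad\mathbf P\{\Delta_f>(38+12\tau)d\}\le e^{-\tau}. \tag{18}$$
The first of these bounds and Lemma 10(a) prove (15).

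For (16), consider the intervals $[\lambda_{\min}+(l-1)\delta/2,\ \lambda_{\min}+l\delta/2]$, $l=1,2,\dots$, that lie in $[\lambda_{\min},\lambda_{\max}]$. There are at most $2\operatorname{spr}(A)/\delta$ of them. Take the test function of Lemma 10(b) for each, and put $\tau=\log\big(2\operatorname{spr}(A)/(\delta\varepsilon)\big)$. By (18), with probability at least $1-\varepsilon$, all these functions satisfy $\Delta_f\le(38+12\tau)d$.

Suppose that (16) fails on this event. Then one of the intervals lies between the two Ritz values concerned, and Lemma 10(b) gives
$$k+1\le2\left(3+\log\frac{2\operatorname{spr}(A)}\delta\right)(38+12\tau)\le8\cdot47\left(1+\log\frac{\operatorname{spr}(A)}\delta\right)\left(1+\log\frac{\operatorname{spr}(A)}{\delta\varepsilon}\right).$$
This contradicts the choice of $k$. □

**Remark 16** *Theorems 13 and 15 remain true, with the same constants, for filtered starting vectors $g(A)x$ and $g(A)y$. Here $g$ is any fixed real function on the spectrum that is nonzero at $m$ or more distinct eigenvalues. One only replaces $\mathbf 1$ by $g(A)\mathbf 1$ in the proofs. This covers rational Krylov subspaces $q(A)^{-1}\mathcal K_m(A,x)$, where $q$ is a fixed real polynomial with no zeros in the spectrum.*

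**Remark 17** *Two independent Gaussian starting blocks with $b\ge2$ columns are in general not related by a matrix commuting with $A$, so the proof of Theorem 13 does not extend to the block Lanczos method. We do not know whether (3) holds for that method with a constant depending only on $b$.*

## 6 Conclusions

- In exact arithmetic and with one Gaussian starting vector, the expected total deviation of the Lanczos Ritz values from their medians is at most $9\operatorname{spr}(A)$, for every real symmetric matrix and at every step up to termination. The order of this bound is optimal.
- For two independent Gaussian starts, the expected local discrepancy is bounded by an absolute constant at every location and scale. With high probability, the two sets of Ritz values interlace up to an error $\delta$, with an index shift polylogarithmic in $\operatorname{spr}(A)/\delta$.
- Rescaling the eigencomponents of the starting vector by factors within a ratio $\kappa$ moves the Ritz values in total by at most $\frac12\operatorname{spr}(A)\log\kappa$, and the factor $\frac12$ is sharp.
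- For any two subspaces of equal dimension with $\theta<\pi/2$, the total change in the Ritz values is controlled by the spread, the residual ranks, and $\log(1/\cos\theta)$, independently of the dimension.

## References

[1] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.

[2] S. G. Bobkov, C. Houdré, Isoperimetric constants for product probability measures, Ann. Probab. 25 (1997) 184–205.

[3] T. Chen, T. Trogdon, Stability of the Lanczos algorithm on matrices with regular spectral distributions, Linear Algebra Appl. 682 (2024) 191–237.

[4] J. Garza-Vargas, A. Kulkarni, The Lanczos algorithm under few iterations: concentration and location of the output, SIAM J. Matrix Anal. Appl. 41 (2020) 1312–1346.

[5] T. Kato, Perturbation Theory for Linear Operators, 2nd Edition, Springer, Berlin, 1976.

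[6] A. V. Knyazev, M. E. Argentati, On proximity of Rayleigh quotients for different vectors and Ritz values generated by different trial subspaces, Linear Algebra Appl. 415 (2006) 82–95.

[7] A. V. Knyazev, M. E. Argentati, Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra, SIAM J. Matrix Anal. Appl. 29 (2006) 15–32.

[8] R. Koekoek, P. A. Lesky, R. F. Swarttouw, Hypergeometric Orthogonal Polynomials and Their $q$-Analogues, Springer, Berlin, 2010.

[9] A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, SIAM J. Matrix Anal. Appl. 22 (2000) 306–321.

[10] P. Massey, D. Stojanoff, S. Zárate, Majorization bounds for Ritz values of self-adjoint matrices, SIAM J. Matrix Anal. Appl. 41 (2020) 554–572.

[11] P. Massey, D. Stojanoff, S. Zárate, Absolute variation of Ritz values, principal angles, and spectral spread, SIAM J. Matrix Anal. Appl. 42 (2021) 1506–1527.

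[12] D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964) 11–14.

[13] D. P. O'Leary, Z. Strakoš, P. Tichý, On sensitivity of Gauss–Christoffel quadrature, Numer. Math. 107 (2007) 147–174.

[14] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Vol. 1206 of Lecture Notes in Math., Springer, Berlin, 1986, pp. 167–241.

[15] S. J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197–208.

[16] G. Szegő, Orthogonal Polynomials, 4th Edition, American Mathematical Society, Providence, RI, 1975.

[17] P. Zhu, A. V. Knyazev, Rayleigh–Ritz majorization error bounds of mixed type, SIAM J. Matrix Anal. Appl. 38 (2017) 30–49.
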